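\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{prop}[thrm]{Proposition}
\newtheorem{lemm}[thrm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thrm]{Definition}
\newtheorem{xmpl}[thrm]{Example}
\newtheorem{rmrk}[thrm]{Remark}

\newcommand{\tf}[1]{\mathsf{#1}}
\newcommand{\At}{\mathbb{A}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\NU}{\mathsf{NU}}
\newcommand{\atm}{\mathrm{atm}}
\newcommand{\abs}{\mathrm{abs}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\ran}{\mathrm{ran}}
\newcommand{\Tr}{\mathit{Tree}}
\newcommand{\Hu}{\mathcal{H}}
\newcommand{\eq}{\tf{eq}}
\newcommand{\den}[1]{\llbracket #1\rrbracket}
\newcommand{\tv}[1]{\langle #1\rangle}

\title{Closed nominal algebra in standard models:\\ commuting binders and Erd\H{o}s cardinals}
\author{Claude}
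\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A closed equation of nominal algebra can also be read in a standard model: an ordinary set $A$ on which each sort of binder denotes a map $A^A\to A$. We study when the two readings give the same closed consequences. Let $G$ be a finite graph on the sorts of atoms, and consider the closed theories whose axioms exchange binders only along edges of $G$. We prove in ZFC that nominal algebra is complete for the standard models of all these theories if and only if $G$ has no loops and the number of Erd\H{o}s cardinals is at least the chromatic number of $G$. Here an infinite cardinal $\kappa$ is Erd\H{o}s if $\kappa\to(\omega)^{<\omega}_\lambda$ for all $\lambda<\kappa$. When the condition fails, standard consequence for this class is not recursively enumerable. In contrast, classical higher-order logic without choice proves exactly the closed equations derivable from any closed theory.
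\end{abstract}

\section{Introduction}

In ordinary mathematics a binder such as $\sum$, $\int$ or $\forall$ is an operation on functions. In nominal techniques \cite{GP02,Pit13} it is an operation on a name and a value that may depend on that name. The second reading is much easier to compute with. We would like to know how much is lost by adopting it.

The question can be put precisely for the \emph{closed} equations of nominal algebra \cite{GM09}. Fern\'andez and Gabbay \cite{FG10} singled these out because one can reason with them by closed rewriting, which needs only nominal matching. Here are three:
\[
a\#Y\vdash [a]Y=Y
\qquad
\vdash [a](X+X')=[a]X+[a]X'
\qquad
\vdash [a][b]X=[b][a]X .
\]
If we read abstraction as integration, they say that the integral fixes constants, is additive, and obeys Fubini's theorem. Every closed equation has such a reading in a \emph{standard model}. This is a set $A$ on which abstraction denotes a map $A^A\to A$, and unknowns range over all functions of the atoms they may capture.

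Without binders, Birkhoff's theorem says that rewriting in both directions proves exactly the equations true in all set-theoretic models. Does this remain true with binders? For unrestricted higher-order equations it does not, since the $\beta$-law contradicts Cantor's theorem. But a closed equation applies an unknown only to distinct bound atoms, so this objection does not apply.

The answer turns on laws like the third one above, which \emph{exchange} two binders. We allow finitely many sorts of atoms, each with its own abstraction. Let $G$ be a graph on the sorts, possibly with loops. A \emph{$G$-theory} is a closed theory that exchanges binders only if their sorts are adjacent in $G$ (Definition~\ref{def.exchange}). One example is $\NU_G$, a finite theory of numerals and local names whose name restrictions commute along $G$ (Definition~\ref{def.nu}).

Recall that $\kappa\to(\omega)^{<\omega}_\lambda$ means that for every $h:[\kappa]^{<\omega}\to\lambda$ there is an infinite $I\subseteq\kappa$ such that $h$ is constant on $[I]^n$ for each $n$. We call an infinite cardinal $\kappa$ \textbf{Erd\H{o}s} if this holds for all $\lambda<\kappa$. The least such cardinal is the usual $\omega$-Erd\H{o}s cardinal. The first, second, third, \dots\ are inaccessible, and all of these exist if there is a measurable cardinal \cite{Bau77,Kan03}. We work in ZFC, and write $\chi$ for chromatic number.

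\begin{thrm}\label{thm.main}
For every finite non-empty graph $G$ the following are equivalent.
\begin{enumerate}
\item $G$ has no loops and there are at least $\chi(G)$ Erd\H{o}s cardinals.
\item For every $G$-theory $\T$, a closed equation is derivable from $\T$ if and only if it holds in all standard models of $\T$.
\item $\NU_G$ has a standard model with more than one element.
\item The set of pairs $(\T,E)$, where $\T$ is a finite $G$-theory and $E$ is a closed equation holding in all its standard models, is recursively enumerable.
\end{enumerate}
\end{thrm}

Thus Birkhoff's theorem for closed theories without exchange is equivalent to the existence of one Erd\H{o}s cardinal. Letting two different sorts of binder commute requires two. A square of commuting sorts still requires two, but a pentagon requires three. No number suffices if a binder may commute with itself.

In more detail, our contributions are these.
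\begin{itemize}
\item Given enough Erd\H{o}s cardinals to colour $G$, we construct for each $G$-theory one standard model that satisfies exactly the derivable closed equations (Theorem~\ref{thm.upper}).
\item From any non-trivial standard model of $\NU_G$ we extract a proper colouring of $G$ whose colours are Erd\H{o}s cardinals (Theorem~\ref{thm.lower}).
\item If there is no such colouring, we show that no effective calculus is sound and complete for the class of $G$-theories (Theorem~\ref{thm.nonre}).
\item We show that these failures depend on choice. Higher-order logic without choice agrees with nominal algebra on closed equations (Theorem~\ref{thm.hol}). For instance, it cannot refute the closed axioms for $\beta$-conversion, although in ZFC they have only trivial standard models (Proposition~\ref{prop.beta}).
\end{itemize}

Earlier general completeness theorems for equations with binding use nominal sets \cite{CP07,GM09}, restricted function spaces \cite{Sun99} or presheaves \cite{FH10}. Friedman \cite{Fri75} proved completeness over full function spaces for typed $\beta\eta$-conversion with no further axioms. The syntactic link between nominal terms and higher-order patterns is known \cite{LV08,DF15}. It was extended to equational theories by Gabbay and Mulligan \cite{GMu09}, and to a restricted permissive-nominal logic by Dowek and Gabbay \cite{DG12}. These are the closest precedents for Theorem~\ref{thm.hol}, whose proof uses the familiar device of evaluating a function at a fresh name \cite{Hof99,GP02}.

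We also borrow from set theory. Shifts of indiscernibles are due to Ehrenfeucht and Mostowski \cite{EM56}. The connection between well-founded trees of finite sequences and the first Erd\H{o}s cardinal appears in Shelah's work on better quasi-orders \cite{She82}. Refuting Fubini's law with a well-ordering goes back to Sierpi\'nski, and Section~\ref{sec.mech} follows the plan of Trakhtenbrot's theorem.

Section~\ref{sec.syntax} fixes the syntax, and Section~\ref{sec.models} compares the two semantics. Sections~\ref{sec.upper}, \ref{sec.lower} and~\ref{sec.mech} prove the three substantial implications of Theorem~\ref{thm.main}. Section~\ref{sec.concl} concludes.

\section{Syntax and closed equations}\label{sec.syntax}

\subsection{Terms and theories}

\begin{defn}
Fix a finite non-empty set $V$ of \textbf{sorts} and a countably infinite set of \textbf{atoms} of each sort. Write $\At$ for the set of all atoms. \textbf{Permutations} $\pi$ preserve sorts and move finitely many atoms. Given countably many \textbf{unknowns} $X$ and a countable signature of \textbf{term-formers} $\tf f$, the \textbf{terms} are
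\[
t\ ::=\ a\ \mid\ \pi\cdot X\ \mid\ [a]t\ \mid\ \tf f(t_1,\dots,t_n).
\]
Only atoms have sorts. An \textbf{equation} $\nabla\vdash l=r$ consists of two terms and a finite set $\nabla$ of freshness assumptions $a\#X$. A \textbf{theory} is a set of equations, called its axioms.
\end{defn}

Freshness, substitution and $\alpha$-equivalence are as in \cite{FG10}, which is the case of one sort. A bound atom may be renamed only within its sort.

\begin{defn}
A \textbf{step} in context $\Delta$ replaces a subterm $\pi\cdot(l\theta)$ by $\pi\cdot(r\theta)$, or conversely, where $\nabla\vdash l=r$ is an axiom and $\Delta\vdash\nabla\theta$. An equation $\Delta\vdash s=t$ is \textbf{derivable} if $s$ and $t$ are joined by steps and $\alpha$-equivalences in a context $\Delta,\Gamma$, where the atoms of $\Gamma$ do not occur in $\Delta,s,t$.
\end{defn}

This is derivability in nominal algebra \cite{GM09}, in the form given by \cite[Theorem~4.4]{FG10}. Intermediate terms may use the atoms of $\Gamma$. For closed axioms, closed rewriting steps can be used instead \cite[Propositions~5.15 and~5.17]{FG10}.

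\subsection{Patterns and exchange}

We use the structural description of closedness \cite{FG07,DF15}, in place of the matching test of \cite{FG10}.

\begin{defn}
An atom $p$ is \textbf{captured} at an occurrence $\pi\cdot X$ if that occurrence lies under an abstraction $[\pi(p)]$. An equation $\nabla\vdash l=r$ is \textbf{closed} if:
\begin{itemize}
\item every subterm that is an atom $a$ lies under an abstraction $[a]$;
\item whenever $X$ occurs in $l,r$ and $p\#X\notin\nabla$, either $p$ is captured at every occurrence of $X$, or it is captured at none and $\pi(p)$ is the same at all occurrences $\pi\cdot X$.
\end{itemize}
In the first alternative, $p$ is a \textbf{parameter} of $X$. A theory is closed if its axioms are.
\end{defn}

List the parameters of $X$ as $p_1,\dots,p_n$, and write each $\pi\cdot X$ as $X(\pi(p_1),\dots,\pi(p_n))$. The two sides become \textbf{patterns}: they have no free atoms, and each unknown is applied to distinct bound atoms of fixed sorts. We take patterns up to renaming of bound atoms.

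Every equation between patterns arises in this way. Choose new atoms $p_i$, replace $X(a_1,\dots,a_n)$ by $(p_1\,a_1)\cdots(p_n\,a_n)\cdot X$, and declare all abstracted atoms fresh for all unknowns. From now on we write closed equations as patterns. So in $[a]Y=Y$ it is understood that $a\#Y$.

\begin{defn}\label{def.exchange}
A closed equation \textbf{exchanges} two parameters of $X$ if their binders are nested in one order at some occurrence of $X$, and in the opposite order at another. Let $G$ be an undirected graph on $V$, with loops allowed. A closed theory is a \textbf{$G$-theory} if any two parameters exchanged by an axiom have adjacent sorts.
\end{defn}

\begin{xmpl}\label{ex.beta}
If every unknown has at most one parameter, nothing is exchanged. This covers $\eta$-conversion, linearity of sums, and the prenex laws. Now write $\lambda a.t$ for $\tf{lam}([a]t)$ and juxtaposition for application. The closed axioms for $\beta$, following \cite{FG10}, are
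\begin{gather*}
(\lambda a.a)Y=Y,\qquad (\lambda a.Z)Y=Z,\qquad
(\lambda a.\lambda b.X(a,b))Y=\lambda b.(\lambda a.X(a,b))Y,\\
(\lambda a.X(a)X'(a))Y=((\lambda a.X(a))Y)\,((\lambda a.X'(a))Y).
\end{gather*}
The third exchanges two parameters of the same sort, so it needs a loop.
\end{xmpl}

\section{Nominal models and standard models}\label{sec.models}

\subsection{The two semantics}

\begin{defn}
A \textbf{standard model} is a non-empty set $A$ with a function $A^n\to A$ for each $n$-ary term-former, and a map $\nu_v:A^A\to A$ for each sort $v$. We write $\nu_v\,x.F(x)$ for $\nu_v(F)$. A valuation $\varsigma$ gives each unknown with $n$ parameters an arbitrary function $\varsigma_X:A^n\to A$. Patterns are evaluated by treating atoms as variables over $A$, and abstraction at sort $v$ as $\nu_v$. A closed equation \textbf{holds} if its sides agree under every valuation.
\end{defn}

For nominal sets, support and freshness see \cite{Pit13}.

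\begin{defn}
A \textbf{nominal model} is a nominal set $M$ with equivariant interpretations of the term-formers, and equivariant maps $\atm:\At\to M$ and $\abs:\At\times M\to M$ such that $a\#\abs(a,x)$. A valuation sends unknowns to elements of $M$, and $\pi\cdot X$ is evaluated by the permutation action. An equation $\nabla\vdash l=r$ holds if its sides agree under every valuation satisfying $\nabla$.
\end{defn}

Note that $\abs(a,x)=\abs(b,(b\,a)\cdot x)$ when $b\#x$ and $b$ has the sort of $a$. Also $M$ has an element of empty support, for instance $\abs(a,\atm(a))$. We fix one and call it $o$.

\begin{thrm}[Gabbay and Mathijssen \cite{GM09}]\label{thm.gm}
An equation is derivable from $\T$ if and only if it holds in all nominal models of $\T$.
\end{thrm}

The theorem is stated there for one sort, but sorts do not affect it. Soundness is an induction. For completeness, declare all atoms outside the given equation fresh for all unknowns, and take terms modulo conversion in the enlarged context. If finitely many atoms are fresh for a class, swapping them with new atoms gives a representative for which their freshness is derivable. Hence the axioms hold in this model.

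To compare the two semantics we evaluate patterns in nominal models.

\begin{defn}
Let $S\subseteq\At$ be finite. An \textbf{$S$-family} for $X$ is a map $\xi_X$ into $M$, defined on tuples $\bar c$ of distinct atoms outside $S$ having the sorts of the parameters of $X$, such that $\xi_X(\pi\bar c)=\pi\cdot\xi_X(\bar c)$ whenever $\pi$ fixes $S$ pointwise. The value $\den t_\xi$ of a pattern is computed by naming its bound atoms outside $S$ and reading $X(\bar c)$ as $\xi_X(\bar c)$.
\end{defn}

Since $S\cup\bar c$ supports $\xi_X(\bar c)$, the choice of bound names does not matter.

\begin{lemm}\label{lem.families}
A closed equation holds in $M$ if and only if its two patterns have equal values under all $S$-families, for all finite $S$.
\end{lemm}
\begin{proof}
Suppose $\nabla\vdash l=r$ holds, and let $\xi$ be given. By equivariance we may assume that no atom of the equation is in $S$. Put $\varsigma(X)=\xi_X(\bar p)$, where $\bar p$ lists the parameters. This valuation satisfies $\nabla$, and $\pi\cdot\varsigma(X)=\xi_X(\pi\bar p)$ at each occurrence. So $\den l_\xi=\den r_\xi$.

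Conversely, let $\varsigma$ satisfy $\nabla$. Let $S$ contain the atoms of the equation and the supports of the relevant $\varsigma(X)$. By closedness, each non-parameter $p\in\supp(\varsigma(X))$ has the same image $p^*\in S$ at all occurrences of $X$, and is never captured. Put $\xi_X(\bar c)=\tau\cdot\varsigma(X)$, where $\tau$ sends $\bar p$ to $\bar c$ and each such $p$ to $p^*$. This is an $S$-family. In the value of $l$ under $\varsigma$, rename the abstracted atoms to new atoms outside $S$. At each occurrence of $X$ this moves the images of the parameters and fixes every $p^*$. So the value is $\den l_\xi$, and likewise for $r$.
\end{proof}

\begin{prop}[Soundness]\label{prop.sound}
A closed equation derivable from a closed theory $\T$ holds in every standard model of $\T$.
\end{prop}
\begin{proof}
Given $A$, let $A^*$ consist of the functions from environments $\eta:\At\to A$ to $A$ that depend on finitely many atoms. It is a nominal model, with pointwise term-formers, $\atm(a)(\eta)=\eta(a)$, and $\abs(a,g)(\eta)=\nu_v\,x.g(\eta[a\mapsto x])$ for $a$ of sort $v$.

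Families $\xi$ and an environment $\eta$ give a valuation $\varsigma_X(\bar x)=\xi_X(\bar c)(\eta[\bar c\mapsto\bar x])$ in $A$, and every valuation arises in this way. By induction, $\den t_\xi(\eta)=\den t_\varsigma$. So $A$ and $A^*$ satisfy the same closed equations, by Lemma~\ref{lem.families}. Apply Theorem~\ref{thm.gm}.
\end{proof}

\subsection{Completeness without choice}

\begin{lemm}\label{lem.counter}
Suppose the closed equation $s=t$ is not derivable from the closed theory $\T$. Then there are a nominal model $M$ of $\T$, $S$-families $\xi$ with $\den s_\xi\neq\den t_\xi$, and functions $F_X:M^n\to M$ supported by $S$ such that
$F_X(\atm(c_1),\dots,\atm(c_n))=\xi_X(\bar c)$ on the domain of $\xi_X$.
\end{lemm}
\begin{proof}
It suffices to find a countermodel with $\atm$ injective. The last equation then defines $F_X$ on some tuples, and we give it the value $o$ on the rest.

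Theorem~\ref{thm.gm} gives a countermodel $M_0$, which has at least two elements. Let $M$ be the nominal set of finitely supported functions from $J=\At\times M_0$ to $M_0$. Interpret term-formers pointwise, and put
\[
\atm(c)(a,x)=\begin{cases}x&\text{if }a=c\\ \atm(c)&\text{otherwise,}\end{cases}
\qquad
\abs(c,g)(j)=\abs\bigl(d,((d\,c)\cdot g)(j)\bigr),
\]
where $d$ is any atom of the sort of $c$ that is fresh for $c,g,j$. This is a nominal model, and $\atm$ is injective.

If $c\#j$, evaluation at $j$ takes $\atm(c)$ to $\atm(c)$ and $\abs(c,g)$ to $\abs(c,g(j))$. Given $S$-families $\xi$ in $M$, the maps $\xi^j_X(\bar c)=\xi_X(\bar c)(j)$ are $(S\cup\supp(j))$-families in $M_0$. Naming bound atoms outside this set gives $\den u_\xi(j)=\den u_{\xi^j}$ for every pattern $u$. Hence $M$ satisfies $\T$. Taking families of constant functions shows that $M$ refutes $s=t$.
\end{proof}

By \emph{higher-order logic} we mean Church's classical type theory with extensionality, description, and an axiom of infinity on a separate base type, but without choice. A closed equation is read there as a sentence, with its unknowns universally quantified over functions.

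\begin{thrm}\label{thm.hol}
A closed equation is derivable from a closed theory $\T$ if and only if it is provable from $\T$ in higher-order logic.
\end{thrm}
\begin{proof}
By Henkin's theorem \cite{Hen50}, provability is truth in all Henkin models. The proof of Proposition~\ref{prop.sound} applies to these, if we form $A^*$ from the functions present in the model.

For the converse take $M$, $\xi$ and $F_X$ from Lemma~\ref{lem.counter}. The hierarchy of finitely supported functions over $M$, $\mathbb N$ and the truth values is a Henkin model. It has description operators because every type has an element of empty support. Put $\nu_v(F)=\abs(c,F(\atm(c)))$, for $c$ of sort $v$ fresh for $F$. Under a valuation $\varsigma$, a pattern then has the same value as under the families $\bar c\mapsto\varsigma_X(\atm(c_1),\dots,\atm(c_n))$. So $\T$ holds, and the $F_X$ refute $s=t$.
\end{proof}

\section{Completeness from Erd\H{o}s cardinals}\label{sec.upper}

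The last proof needs a fresh atom for every function, and an arbitrary function has none. We shall instead build a standard model freely, and use fresh atoms only to check that it does not identify too much.

\begin{thrm}\label{thm.upper}
Let $\T$ be a $G$-theory, let $\gamma:V\to\{1,\dots,k\}$ be a proper colouring of $G$, and let $\kappa_1<\dots<\kappa_k=\kappa$ be Erd\H{o}s cardinals. Then $\T$ has a standard model of size at most $2^\kappa$ that satisfies exactly the closed equations derivable from $\T$.
\end{thrm}

We keep these hypotheses throughout the section.

\subsection{A standard model built from trees}

\begin{defn}
Add countably many auxiliary term-formers of each finite arity. The set $\Tr$ of well-founded \textbf{trees} is generated by
\[
u\ ::=\ \underline\beta\quad(\beta<\kappa)\ \ \mid\ \ \tf f(u_1,\dots,u_n)\ \ \mid\ \ \Lambda_v(u_\beta)_{\beta<\kappa_{\gamma(v)}} .
\]
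An \textbf{instantiation} $\theta$ gives each unknown with $n$ parameters a function $\theta_X:\kappa^n\to\Tr$. If $\eta$ assigns ordinals to the free atoms of a subterm $t$ of a pattern, define a tree $t^{\theta,\eta}$ by
\[
a^{\theta,\eta}=\underline{\eta(a)},\qquad
X(\bar a)^{\theta,\eta}=\theta_X(\eta(\bar a)),\qquad
([a]t)^{\theta,\eta}=\Lambda_v\bigl(t^{\theta,\eta[a\mapsto\beta]}\bigr)_\beta ,
\]
where $v$ is the sort of $a$, and componentwise on term-formers. We omit $\eta$ when it is empty.

Let $\sim$ be the least congruence on $\Tr$, for the term-formers and the $\Lambda_v$, such that $l^\theta\sim r^\theta$ for all axioms $l=r$ and all $\theta$. Write $|u|$ for the class of $u$. Make $A=\Tr/{\sim}$ a standard model by putting
\[
\nu_v(F)=|\Lambda_v(u_\beta)_\beta|\qquad\text{for any choice of }u_\beta\in F(|\underline\beta|).
\]
\end{defn}

A tree has at most $\kappa$ nodes, so $A$ has at most $2^\kappa$ elements.

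\begin{lemm}\label{lem.model}
If $\theta_X(\bar\beta)\in\varsigma_X(|\underline{\beta_1}|,\dots,|\underline{\beta_n}|)$ for all $X$ and $\bar\beta$, then $\den t_\varsigma=|t^\theta|$ for every pattern $t$. Hence $A$ is a model of $\T$.
\end{lemm}
\begin{proof}
By induction on subterms, the value of $t$ in the environment $a\mapsto|\underline{\eta(a)}|$ is $|t^{\theta,\eta}|$. Every $\varsigma$ has such a $\theta$, by choice.
\end{proof}

\subsection{Indiscernibles as fresh atoms}

Write $\sim$ as a union of ordinal stages $\sim_\zeta$. A pair is in $\sim_\zeta$ if it is an axiom instance, or follows from pairs in earlier stages by one use of reflexivity, symmetry, transitivity or congruence.

Code sorts, atoms, unknowns and term-formers by natural numbers. Take a regular $\Theta$ so large that all the sets constructed above lie in $H_\Theta$, the sets hereditarily of size less than $\Theta$. Let $\mathfrak H$ be $(H_\Theta,\in)$ expanded by a well-ordering and by constants for the $\kappa_j$, $\T$, $\Tr$ and the sequence of stages. Write $\Hu(P)$ for the set of elements definable in $\mathfrak H$ from members of $P$. Because of the well-ordering, $\Hu(P)$ is an elementary substructure.

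\begin{lemm}\label{lem.indisc}
There are disjoint sets $I_j\subseteq\kappa_j$ of order type $\omega$, for $1\leq j\leq k$, such that increasing tuples of equal length from $I_j$ have the same type in $\mathfrak H$ over $\bigcup_{i\neq j}I_i$.
\end{lemm}
\begin{proof}
An Erd\H{o}s cardinal is uncountable: colour a finite non-empty $F\subseteq\omega$ by whether $|F|\leq\min F$. It is also a strong limit, since colouring pairs in $2^\lambda$ by their first difference leaves no homogeneous triple.

Put $\kappa_0=\omega$, and choose $I_k,\dots,I_1$ in that order. Colour each finite subset of $\kappa_j\setminus\kappa_{j-1}$ by the type of its increasing enumeration over $\kappa_{j-1}\cup I_{j+1}\cup\dots\cup I_k$. There are at most $2^{\kappa_{j-1}}<\kappa_j$ colours, so we can take $I_j$ homogeneous. The sets chosen later lie in $\kappa_{j-1}$.
\end{proof}

Put $I=\bigcup_jI_j$. For finite $P,Q\subseteq I$, a \textbf{shift} $\sigma:P\to Q$ is a map that sends each $P\cap I_j$ into $I_j$ in a strictly increasing way. A shift preserves types, as we see by moving one $I_j$ at a time. So it extends uniquely to an elementary embedding $\hat\sigma:\Hu(P)\to\Hu(Q)$, whose image is $\Hu(\sigma P)$. Moreover,
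\begin{equation}\label{eq.indep}
\Hu(P)\cap I=P .
\end{equation}
Indeed, if $\alpha\in I\setminus P$, there are two shifts of $P\cup\{\alpha\}$ that agree on $P$ and differ on $\alpha$. So $\alpha$ is not definable from $P$.

Now fix a nominal model $M$ of $\T$ and a finite $S\subseteq\At$. Interpret each auxiliary term-former in $M$ by any function supported by $S$.

\begin{defn}
A \textbf{naming} is an injection $\rho:P\to\At\setminus S$, with $P\subseteq I$ finite. For $u\in\Tr\cap\Hu(P)$ define $\val_\rho(u)\in M$ by recursion on $u$:
\begin{align*}
\val_\rho(\underline\beta)&=\atm(\rho(\beta))\text{ if }\beta\in P,\text{ and }o\text{ otherwise},\\
\val_\rho(\tf f(u_1,\dots,u_n))&=\tf f(\val_\rho(u_1),\dots,\val_\rho(u_n)),\\
\val_\rho(\Lambda_v(u_\beta)_\beta)&=\abs\bigl(c,\val_{\rho[\alpha\mapsto c]}(u_\alpha)\bigr).
\end{align*}
In the last clause $\alpha$ is the \textbf{next indiscernible}, that is, the least element of $I_{\gamma(v)}$ above $P\cap I_{\gamma(v)}$. The atom $c$ has sort $v$ and lies outside $S\cup\ran(\rho)$. Note that $u_\alpha\in\Hu(P\cup\{\alpha\})$.
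\end{defn}

\begin{lemm}\label{lem.val}
\begin{enumerate}
\item The value does not depend on the choice of $c$, and $\val_{\pi\circ\rho}(u)=\pi\cdot\val_\rho(u)$ whenever $\pi$ fixes $S$ pointwise.
\item If $\rho'$ is a naming with domain $Q$, and $\sigma:P\to Q$ is a shift with $\rho'\circ\sigma=\rho$, then $\val_{\rho'}(\hat\sigma u)=\val_\rho(u)$.
\end{enumerate}
\end{lemm}
\begin{proof}
Both parts are by induction on $u$, for all namings and shifts at once. Term-formers are immediate.

For part~1, leaves are also immediate. At a node $\Lambda_v$, the inductive hypothesis shows that $x=\val_{\rho[\alpha\mapsto c]}(u_\alpha)$ is supported by $S\cup\ran(\rho)\cup\{c\}$. Another choice $c'$ is therefore fresh for $x$, and yields $\abs(c',(c'\,c)\cdot x)=\abs(c,x)$. The equation follows by using $\pi(c)$ to evaluate under $\pi\circ\rho$.

For part~2, consider a leaf $\underline\beta$. If $\beta\in P$, both sides are $\atm(\rho(\beta))$. Otherwise $\hat\sigma\beta\in\Hu(\sigma P)\setminus\sigma P$, so $\hat\sigma\beta\notin Q$ by \eqref{eq.indep}, and both sides are $o$.

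At a node $\Lambda_v$, let $\alpha$ and $\alpha'$ be the next indiscernibles for $P$ and $Q$, and choose $c$ outside $S\cup\ran(\rho')$. Then $\tau=\sigma[\alpha\mapsto\alpha']$ is a shift. By elementarity, $\hat\tau(u_\alpha)$ is the subtree of $\hat\sigma u$ at index $\alpha'$. Apply the inductive hypothesis to $u_\alpha$ and $\tau$, and abstract $c$.
\end{proof}

Let $t$ be a pattern and $\theta\in\Hu(P)$. Name the bound atoms of $t$ distinctly and outside $S\cup\ran(\rho)$, and use these names as the atoms $c$ when computing $\val_\rho(t^\theta)$. The computation assigns an indiscernible to each abstraction of $t$. Along a branch, those of any one colour increase.

\begin{lemm}\label{lem.compute}
Let $\xi$ be $(S\cup\ran(\rho))$-families. Suppose that at each occurrence $X(\bar a)$ in $t$, with $\bar\alpha$ the indiscernibles assigned to $\bar a$,
\begin{equation}\label{eq.occ}
\val_{\rho[\bar\alpha\mapsto\bar a]}(\theta_X(\bar\alpha))=\xi_X(\bar a).
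\end{equation}
Then $\val_\rho(t^\theta)=\den t_\xi$.
\end{lemm}
\begin{proof}
The two evaluations have the same clauses for bound atoms, term-formers and abstractions. At $X(\bar a)$, the tree $\theta_X(\bar\alpha)$ is evaluated under a naming that extends $\rho[\bar\alpha\mapsto\bar a]$. The extra entries can be removed by Lemma~\ref{lem.val}(2), with $\sigma$ an inclusion.
\end{proof}

\begin{prop}\label{prop.respect}
If $u,u'\in\Tr\cap\Hu(P)$ and $u\sim u'$, then $\val_\rho(u)=\val_\rho(u')$ for every naming $\rho$ with domain $P$.
\end{prop}
\begin{proof}
We use induction on the least stage containing $(u,u')$, for all $P$ and $\rho$ at once. Reflexivity, symmetry and congruence for term-formers are immediate. For transitivity, elementarity gives a middle tree in $\Hu(P)$, related to both at earlier stages. For congruence at $\Lambda_v$, apply the inductive hypothesis to $u_\alpha,u'_\alpha\in\Hu(P\cup\{\alpha\})$, where $\alpha$ is the next indiscernible.

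There remains an axiom instance $u=l^\theta$, $u'=r^\theta$. By elementarity we may take $\theta\in\Hu(P)$. For each unknown $X$ pick one occurrence in $l$ or $r$, let $\bar\alpha^*$ be the indiscernibles assigned to its arguments, and put
\[
\xi_X(\bar c)=\val_{\rho[\bar\alpha^*\mapsto\bar c]}(\theta_X(\bar\alpha^*)).
\]
This is an $(S\cup\ran(\rho))$-family, by Lemma~\ref{lem.val}(1).

Let $\bar\alpha$ be assigned at any other occurrence of $X$. Parameters whose sorts have the same colour are never exchanged, because $\gamma$ is proper and $\T$ is a $G$-theory. Their indiscernibles therefore have the same order in $\bar\alpha$ as in $\bar\alpha^*$, and they lie above the members of $P$ of that colour. So the map that fixes $P$ and sends $\bar\alpha^*$ to $\bar\alpha$ is a shift. Its extension fixes $\theta$, and Lemma~\ref{lem.val}(2) gives \eqref{eq.occ}. By Lemmas~\ref{lem.compute} and~\ref{lem.families},
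\[
\val_\rho(u)=\den l_\xi=\den r_\xi=\val_\rho(u').\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.upper}]
Derivable closed equations hold in $A$, by Lemma~\ref{lem.model} and Proposition~\ref{prop.sound}. Suppose $s=t$ is not derivable, and take $M,S,\xi,F_X$ from Lemma~\ref{lem.counter}. Choose distinct auxiliary term-formers $\tf g_X$ for the unknowns of $s,t$. Interpret $\tf g_X$ in $M$ by $F_X$, and the other auxiliary term-formers by the constant $o$.

The instantiation $\theta_X(\bar\beta)=\tf g_X(\underline{\beta_1},\dots,\underline{\beta_n})$ lies in $\Hu(\varnothing)$, and it satisfies \eqref{eq.occ} by the choice of $F_X$. Hence
\[
\val_\varnothing(s^\theta)=\den s_\xi\neq\den t_\xi=\val_\varnothing(t^\theta),
\]
and so $s^\theta\not\sim t^\theta$. By Lemma~\ref{lem.model}, the valuation sending $X$ to the operation $\tf g_X$ of $A$ refutes $s=t$.
\end{proof}

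\begin{rmrk}\label{rem.omega}
In Section~\ref{sec.mech} we need axioms that contain a term-former of arity $\omega$ and countably many unknowns. The construction of $A$ and the proof of Proposition~\ref{prop.respect} are unchanged, provided $M$ interprets this term-former by an equivariant map $M^\omega\to M$ and satisfies the axioms under all families. Natural numbers are definable, so if a node of arity $\omega$ lies in $\Hu(P)$ then so do all its children. Likewise, if $\theta\in\Hu(P)$ then every $\theta_X\in\Hu(P)$. In particular, two finite terms without atoms or unknowns that differ in $M$ also differ in $A$.
\end{rmrk}

\section{Erd\H{o}s cardinals from completeness}\label{sec.lower}

\subsection{A theory of local names}

The next theory reads $[a]t$ as `$t$, with $a$ a new name', in the style of \cite{Ode94,Pit13}.

\begin{defn}\label{def.nu}
The theory $\NU_G$ has a constant $0$, a unary $\tf s$, and binary $\wedge$, $\eq$ and $\tf{same}$. Write $\bar n$ for $\tf s^n(0)$, $1$ for $\bar1$, and $\neg X$ for $\eq(X,0)$. The axioms, for $a$ of every sort, are:
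\begin{align*}
\text{(N1)}\quad& 0\wedge X=0,\quad 1\wedge X=X,\quad \eq(X,X)=1,\quad \eq(0,\tf sX)=0,\quad\eq(\tf sX,0)=0\\
\text{(N2)}\quad& \eq(\tf sX,\tf sY)=\eq(X,Y)\\
\text{(N3)}\quad& [a]Y=Y,\qquad [a]\tf f(X(a),X'(a))=\tf f([a]X(a),[a]X'(a))\quad(\tf f\in\{\wedge,\eq\})\\
\text{(N4)}\quad& \tf{same}(X,X)=1,\qquad [a]\tf{same}(a,Y)=0\\
\text{(N5)}\quad& [a][b]X(a,b)=[b][a]X(a,b)\quad\text{if the sorts of $a$ and $b$ are adjacent in $G$.}
\end{align*}
\end{defn}

This is a finite $G$-theory. By (N1), a model has more than one element exactly when $0\neq1$ in it.

\begin{lemm}\label{lem.consistent}
The equation $0=1$ is not derivable from $\NU_G$.
\end{lemm}
\begin{proof}
Take the nominal set $\mathbb N\sqcup\At$, with $\atm$ the inclusion. Let $p$ fix numbers and send everything else to $0$. Interpret $\tf s$ and $\eq$ by applying $p$ and then the successor and the equality test. Let $\tf{same}$ test actual equality. Let $x\wedge y$ be $y$ if $p(x)=1$, and $0$ otherwise. Let $\abs(a,x)$ be $0$ if $x=a$, and $x$ otherwise. Using $p(\abs(a,x))=p(x)$, each axiom is checked directly.
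\end{proof}

\begin{thrm}\label{thm.lower}
Let $A$ be a standard model of (N1) and (N3)--(N5) in which $0\neq1$, and $\eq(\bar m,\bar n)=0$ for all $m\neq n$. Then there are Erd\H{o}s cardinals $\kappa_v\leq|A|$, for $v\in V$, such that $\kappa_v\neq\kappa_w$ whenever $v$ and $w$ are adjacent. In particular, $G$ has no loops.
\end{thrm}

Every non-trivial standard model of $\NU_G$ meets these hypotheses. Fix $A$ as in the theorem. For a statement $\varphi$, write $\tv\varphi$ for $1\in A$ if $\varphi$ is true, and for $0\in A$ otherwise.

\subsection{Means}

\begin{lemm}
Let $B$ be the least subset of $A$ that contains $0$ and $1$, and contains $\nu_v(F)$ whenever $v\in V$ and $F$ takes values in $B$. Then $(B,\wedge,\neg,0,1)$ is a Boolean algebra.
\end{lemm}
\begin{proof}
If $g(x)$ is built from $x$ and elements of $A$ using $\wedge$ and $\neg$, then $g(\nu_v(F))=\nu_v(g\circ F)$ by (N3). The set $\{0,1\}$ is a Boolean algebra by (N1). Now enlarge the range of one variable at a time from $\{0,1\}$ to $B$, by induction on the generation of $B$. This shows that $B$ is closed under the operations and satisfies every identity of $\{0,1\}$.
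\end{proof}

\begin{defn}
The \textbf{$v$-means} on a set $K$ are the maps $\mu:A^K\to A$ generated inductively as follows. Evaluation at a point of $K$ is a $v$-mean. If $\mu_y$ is a $v$-mean for each $y\in A$, then so is $F\mapsto\nu_v\,y.\mu_y(F)$. We write $\mu\,x.F(x)$ for $\mu(F)$, and put
\[
d(\mu)=\mu\,x.\,\mu\,y.\,\tv{x=y}.
\]
\end{defn}

\begin{lemm}\label{lem.means}
\begin{enumerate}
\item Means fix constants, commute with $\wedge$, $\eq$ and $\neg$, and map $B^K$ monotonically into $B$.
\item If $\mu$ is a $v$-mean on $K$ and $(\mu_x)_{x\in K}$ are $v$-means on $L$, then $F\mapsto\mu\,x.\mu_x(F)$ is a $v$-mean on $L$. In particular, the image of $\mu$ under a function is a $v$-mean, as is the iterate $\mu^r(F)=\mu\,x_0.\cdots\mu\,x_{r-1}.F(\bar x)$ on $K^r$.
\item If $v$ and $w$ are adjacent, $\mu$ is a $v$-mean and $\mu'$ is a $w$-mean, then $\mu\,x.\mu'y.F(x,y)=\mu'y.\mu\,x.F(x,y)$.
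\item $\nu_v$ is a $v$-mean on $A$, and $d(\nu_v)=0$.
\item Let $\mu$ be a mean on a countable set $K$. Then $d(\mu)=1$. If $q\in B$ and $q\wedge\mu\,x.\tv{x=z}=0$ for all $z\in K$, then $q=0$.
\end{enumerate}
\end{lemm}
\begin{proof}
Parts~1 and~2 are inductions on $\mu$, using (N3) for part~1. For part~3, (N5) and induction on $\mu'$ show that $\nu_v$ commutes with $\mu'$. Then use induction on $\mu$.

For part~4, take $\mu_y$ to be evaluation at $y$. We have $\tv{x=y}=\tv{x=y}\wedge\tf{same}(y,x)$. So $\nu_v\,y.\tv{x=y}=(\nu_v\,y.\tv{x=y})\wedge0=0$ for every $x$.

For part~5 we may assume $K\subseteq\omega$. Put $e=\mu\,n.\bar n$. Since $\tv{m=n}=\eq(\bar m,\bar n)$, part~1 gives $\mu\,m.\tv{m=n}=\eq(e,\bar n)$ and $d(\mu)=\eq(e,e)=1$. Under the hypothesis on $q$,
\[
q=q\wedge\eq(e,e)=\mu\,n.\bigl(q\wedge\eq(e,\bar n)\bigr)=0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.lower}]
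Start with $q=1$ and treat the sorts in turn. For the sort $v$, let $\kappa_v$ be the least cardinal that carries a $v$-mean $\mu_v$ with $q\not\leq d(\mu_v)$. By parts~4 and~5 of Lemma~\ref{lem.means}, $\omega<\kappa_v\leq|A|$. Replace $q$ by $q\wedge\neg d(\mu_v)$. At the end we have $q\neq0$, and for every $v$:
\begin{itemize}
\item[(a)] $q\wedge d(\mu_v)=0$;
\item[(b)] $q\leq d(\mu)$ for every $v$-mean $\mu$ on a set of size less than $\kappa_v$.
\end{itemize}
Say that $\varphi(x)$ holds \emph{$\mu$-almost everywhere} if $q\leq\mu\,x.\tv{\varphi(x)}$. Such properties form a proper filter.

\smallskip
\emph{Each $\kappa_v$ is Erd\H{o}s.} Write $\kappa=\kappa_v$ and $\mu=\mu_v$. Suppose $h:[\kappa]^{<\omega}\to\lambda$, with $\lambda<\kappa$, has no infinite homogeneous set. For a sequence $\bar x$ in $\kappa$ and a finite set $J$ of indices, put $x_J=\{x_i:i\in J\}$. A \emph{defect} is a condition of one of the forms
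\[
x_i=x_j\quad(i<j),\qquad\qquad h(x_J)\neq h(x_{J'})\quad(|J|=|J'|).
\]
The set $D$ of defects is countable. A finite sequence \emph{has} a defect if it contains all the coordinates mentioned and satisfies the condition. Every infinite sequence satisfies some defect, so the tree of finite sequences without defects is well-founded.

We claim that if the indices of $\delta\in D$ are below $r$, then
\begin{equation}\label{eq.null}
q\wedge\mu^r\bar x.\tv{\delta(\bar x)}=0 .
\end{equation}
Unused coordinates can be added or dropped, since means fix constants. For a defect of the first form, \eqref{eq.null} is therefore (a). For the second form, take a set $L$ of $|J|$ indices above $J\cup J'$. Apply (b) to the image of $\mu^{|J|}$ under $\bar x\mapsto h(\{x_0,\dots,x_{|J|-1}\})$. This shows that $h(x_J)=h(x_L)$ and $h(x_{J'})=h(x_L)$ both hold almost everywhere, which proves \eqref{eq.null}.

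By well-founded recursion, define a $v$-mean $\mu_{\bar x}$ on $D$ for each finite sequence $\bar x$. If $\bar x$ has a defect, $\mu_{\bar x}$ is evaluation at one of its defects. Otherwise $\mu_{\bar x}(F)=\mu\,y.\mu_{\bar xy}(F)$. For $\delta$ and $r$ as above, and $\bar x$ of length $\ell\leq r$, we have
\[
\mu_{\bar x}\,z.\tv{z=\delta}\ \leq\ \mu^{r-\ell}\bar y.\tv{\delta(\bar x\bar y)}.
\]
This follows by downward induction on $\ell$. If $\bar x$ has a defect, the left side is $0$ unless $\bar x$ has $\delta$, in which case the right side is $1$. If $\bar x$ has no defect and $\ell=r$, no extension of $\bar x$ has $\delta$, so the left side is $0$. In the remaining case, apply $\mu$ to the inequalities for the sequences $\bar xy$.

Take $\bar x$ empty. By \eqref{eq.null}, $q\wedge\mu_{\bar x}\,z.\tv{z=\delta}=0$ for every $\delta\in D$. Lemma~\ref{lem.means}(5) gives $q=0$, a contradiction.

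\smallskip
\emph{Adjacent sorts receive different cardinals.} Let $\beta<\kappa_v$, and apply (b) to the image of $\mu_v$ under $x\mapsto\min(x,\beta)$. Together with (a), this shows that $\min(x,\beta)=\min(y,\beta)$ and $x\neq y$ hold $\mu_v^2$-almost everywhere. So $x\geq\beta$ holds $\mu_v$-almost everywhere. The same is true for every sort. If $\kappa_v=\kappa_w$, monotonicity now gives
\[
q\leq\mu_v\,x.\,\mu_w\,y.\,\tv{x<y}
\qquad\text{and}\qquad
q\leq\mu_w\,y.\,\mu_v\,x.\,\tv{y<x}.
\]
If $v$ and $w$ are adjacent, we may exchange the two means in the second inequality. Taking the meet then gives $q=0$, a contradiction.
\end{proof}

\subsection{The $\lambda$-calculus}

Loops cause incompleteness in a more familiar theory too. The axioms of Example~\ref{ex.beta} have a non-trivial nominal model, namely $\lambda$-terms modulo $\beta$. By Theorem~\ref{thm.hol}, the following cannot be proved in higher-order logic without choice.

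\begin{prop}\label{prop.beta}
Every standard model of the axioms of Example~\ref{ex.beta} has exactly one element.
\end{prop}
\begin{proof}
For $F:A\to A$, write $S_y\,a.F(a)$ for $(\lambda a.F(a))y$. The axioms say that $S_y$ fixes constants, sends the identity to $y$, and commutes with application and $\lambda$. So any $S_y$ and $S_z$ commute, and $\beta$-conversion holds for $\lambda$-terms with constants from $A$.

Let $\top$, $\bot$, $\tf{not}$ and $\tf{iff}$ be the Church encodings, and let $\tv\varphi$ now take the values $\top,\bot$. For $R\subseteq A^2$ put $D_R=\lambda a.\lambda b.\tv{a\,R\,b}$, so that $D_R\,y\,z=S_z\,b.S_y\,a.\tv{a\,R\,b}$. Call $p$ \emph{Boolean} if, for $u,u'\in A$, the equations $u\top=u'\top$ and $u\bot=u'\bot$ imply $up=u'p$. Every $D_R\,y\,z$ is Boolean, because $u$ can be moved inside $S_z$ and $S_y$.

Choose a linear order $<$ on $A$. As $S_y$ commutes with itself, $D_<\,y\,y=D_>\,y\,y$; call this element $p$. From $\tv{a=b}=\tf{iff}\,\tv{a<b}\,\tv{a>b}$ we get $D_=\,y\,y=\tf{iff}\,p\,p=\top$. From $\tv{a=b}\,a\,b=b$ we get $D_=\,y\,z\,y\,z=z$, so $D_=\top\bot=D_=\top\bot\top\bot=\bot$.

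Thus $\lambda x.D_=\,x\,\bot$ agrees with $\tf{not}$ on Boolean elements. It has a fixed point $y=D_=\,y\,\bot$, which is Boolean. So $\top=\tf{iff}\,y\,y=\tf{iff}\,y\,(\tf{not}\,y)=\bot$, and all elements are equal.
\end{proof}

\section{Mechanising standard consequence}\label{sec.mech}

When nominal algebra is incomplete, one might hope to repair it with further rules. For the classes in Theorem~\ref{thm.main} this is impossible.

\begin{thrm}\label{thm.nonre}
Suppose $G$ has a loop, or there are fewer than $\chi(G)$ Erd\H{o}s cardinals. Then from a Turing machine $\mathcal P$ one can compute a finite $G$-theory whose standard models all satisfy $0=1$ if and only if $\mathcal P$ does not halt on blank input.
\end{thrm}

\subsection{Numerals that stop with the machine}

We may assume that $\mathcal P$ has a one-way tape with an unvisited marker in cell $0$, starts in cell $1$, can halt only there, and repeats a halted configuration forever. Code the content of a cell, including the state if the head is present, by a number. Let $\tf E_{\mathcal P}$ consist of the equations
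\begin{gather*}
\tf{cell}(X,0)=\overline{\mathit{marker}},\qquad
\tf{cell}(0,1)=\overline{\mathit{start}},\qquad
\tf{cell}(0,\tf{ss}Y)=\overline{\mathit{blank}},\\
\tf{cell}(\tf sX,\tf sY)=\tf{next}\bigl(\tf{cell}(X,Y),\tf{cell}(X,\tf sY),\tf{cell}(X,\tf{ss}Y)\bigr),\\
\tf{run}(\tf{cell}(X,1))\wedge\eq(\tf sX,\tf sY)=\tf{run}(\tf{cell}(X,1))\wedge\eq(X,Y),
\end{gather*}
together with finite tables for $\tf{next}$ and $\tf{run}$. Here $\tf{next}$ is the local transition function, and $\tf{run}$ is $0$ on halting codes and $1$ on the others.

\begin{lemm}\label{lem.machine}
If $\mathcal P$ does not halt, then (N1) and $\tf E_{\mathcal P}$ derive $\eq(\bar m,\bar n)=0$ for all $m\neq n$. If $\mathcal P$ halts, then for all large $K$ they have a model on $N=\{0,\dots,K\}$ in which $\tf s(x)=\min(x+1,K)$, $\eq$ is the equality test, and $\wedge$ is any operation satisfying its two laws in (N1).
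\end{lemm}
\begin{proof}
The equations derive the true value $C(t,i)$ of cell $i$ at time $t$. If $\mathcal P$ does not halt, every $\tf{run}(\tf{cell}(\bar t,1))$ equals $1$, so (N2) holds for numerals.

If $\mathcal P$ halts at time $t_0$, take $K>t_0+2$ larger than all codes. Then $C(t,i)=C(\min(t,K),\min(i,K))$, so the restriction of $C$ satisfies the equations for $\tf{cell}$. In the last equation the guard is $1$ only if $X<t_0$, and then $\tf sX=\tf sY$ holds exactly when $X=Y$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.nonre}}

\begin{proof}[The case of too few cardinals]
Suppose $G$ has no loops and there are exactly $k<\chi(G)$ Erd\H{o}s cardinals. Take a minimal induced subgraph $G'$ with $\chi(G')>k$, and a vertex $w$ of $G'$. Then $\chi(G'-w)\leq k$. Let $\T$ be $\NU_{G'}$ with (N2) replaced by $\tf E_{\mathcal P}$. Sorts outside $G'$ play no part. If $\mathcal P$ does not halt, all standard models of $\T$ satisfy $0=1$, by Lemma~\ref{lem.machine} and Theorem~\ref{thm.lower}.

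Suppose $\mathcal P$ halts. Add constants $z_0,z_1,\dots$ and a term-former $\lim$ of arity $\omega$. Form $\T'$ from $\T$ by replacing each $[a]t$, with $a$ of sort $w$, by $\lim_n t[a:=z_n]$. An unknown with an argument $z_n$ is regarded as a new unknown indexed by $n$. Only the sorts of $G'-w$ remain.

Let $M=N\sqcup\{z_0,z_1,\dots\}\sqcup\At'$, where $\At'$ is the set of atoms of the remaining sorts. Let $p:M\to N$ fix $N$ and send everything else to $0$. Interpret $\wedge$, $\tf{same}$ and $\abs$ as in Lemma~\ref{lem.consistent}, and the other term-formers of $\T$ through $p$ by Lemma~\ref{lem.machine}. Fix a non-principal ultrafilter on $\omega$. Let $\lim_nx_n$ be $y$ if $x_n=y$ for almost all $n$, and $0$ if there is no such $y$.

The map $\lim$ is equivariant and fixes constants, and $\lim_n\tf{same}(z_n,y)=0$. Since $N$ is finite, $p(x_n)=p(\lim_mx_m)$ for almost all $n$. Hence $\lim$ commutes with $\eq$ and $\wedge$. It also commutes with $\abs(a,-)$: both composites give $0$ if $x_n=a$ for almost all $n$, and $\lim_nx_n$ otherwise. So $M$ satisfies $\T'$.

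By Remark~\ref{rem.omega}, $\T'$ has a standard model with $0\neq1$. (If $k=0$ no sorts remain, and we take $M$ itself.) Putting $\nu_w(F)=\lim_nF(z_n)$ makes it a standard model of $\T$.
\end{proof}

\begin{proof}[The case of a loop]
Write $\forall a.t$ for abstraction at a sort with a loop, and $\exists$ for $\neg\forall\neg$. Here $\neg$ is a term-former in its own right. Let $\T$ consist of (N1), $\tf E_{\mathcal P}$, the laws of Boolean algebra for $\wedge,\neg,0,1$, and the following, where $x\leq y$ abbreviates $x\wedge y=x$:
\begin{gather*}
\forall a.Y=Y,\qquad \forall a.(X(a)\wedge X'(a))=(\forall a.X(a))\wedge(\forall a.X'(a)),\\
\exists a.\eq(a,Y)=1,\qquad \eq(X,Y)\wedge\eq(X,Z)\leq\eq(Y,Z),\\
\bigl(\forall a\,b.\,R(a,b)\vee R(b,a)\bigr)\wedge\bigl(\forall a\,b\,c.\,(R(a,b)\wedge R(b,c))\to R(a,c)\bigr)\ \leq\ \exists a.\forall b.R(b,a).
\end{gather*}
The last axiom, in which $R$ is an unknown, says that every total preorder has a greatest element.

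If $\mathcal P$ halts, take $K+1$ to be a power of two. Give $N$ a Boolean algebra structure with bottom $0$ and top $1$, and interpret $\forall$ as the meet over $N$. All axioms hold. The last can be checked in each two-element factor, where it holds because $N$ is finite.

Suppose $\mathcal P$ does not halt, and let $A$ be a standard model with $0\neq1$. Both quantifiers are monotone and fix constants. For $q\neq0$, the sets $U\subseteq A$ with $q\leq\forall a.\tv{a\in U}$ form a filter $\mathcal F_q$, which grows as $q$ decreases. Enumerate $A$ as $(x_\zeta)_{\zeta<|A|}$ and put $A_\beta=\{x_\zeta:\zeta<\beta\}$. Choose $\beta$ least such that $A_\beta\cup U\in\mathcal F_q$ for some $q\neq0$ and some finite $U$.

Assume $\beta>0$. Put $h(x_\zeta)=\zeta$ for $\zeta<\beta$, and $h(x_\zeta)=0$ otherwise. The last axiom gives $\exists a.\forall b.\tv{h(b)\leq h(a)}=1$. So $q'=q\wedge\forall b.\tv{h(b)\leq h(x)}$ is non-zero for some $x$, since otherwise monotonicity would give $1\leq\neg q$. Then $\mathcal F_{q'}$ contains $A_{h(x)}\cup\{x_{h(x)}\}\cup U$. This contradicts the choice of $\beta$.

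Thus $\mathcal F_q$ contains the finite set $U$. For every $n$,
\[
q\ \leq\ (\forall a.\tv{a\in U})\wedge(\exists a.\eq(a,\bar n))\ \leq\ \exists a.\bigl(\tv{a\in U}\wedge\eq(a,\bar n)\bigr)\ \leq\ \bigvee_{x\in U}\eq(x,\bar n).
\]
An ultrafilter on $A$ containing $q$ must therefore contain $\eq(x,\bar m)$ and $\eq(x,\bar n)$ for some $x\in U$ and some $m\neq n$. It then contains $\eq(\bar m,\bar n)$, which is $0$ by Lemma~\ref{lem.machine}. This is a contradiction.
\end{proof}

We can now assemble the main result.

\begin{proof}[Proof of Theorem~\ref{thm.main}]
Theorem~\ref{thm.upper} and Proposition~\ref{prop.sound} give $1\Rightarrow2$. Lemma~\ref{lem.consistent} gives $2\Rightarrow3$, and Theorem~\ref{thm.lower} gives $3\Rightarrow1$. Derivability from a finite theory is recursively enumerable, so $2\Rightarrow4$. Non-halting is not recursively enumerable, so Theorem~\ref{thm.nonre} gives $4\Rightarrow1$.
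\end{proof}

\section{Conclusions}\label{sec.concl}

Closedness was introduced to make rewriting efficient. It also has a semantic justification: from closed axioms, rewriting finds every closed equation that higher-order logic can prove without choice. With choice, the outcome depends on which binders the axioms exchange. Indiscernibles can play the part of fresh atoms, but they are ordered, so binders that commute must draw them from different sequences. Theorem~\ref{thm.lower} shows that, for the theory of local names, no other construction avoids this cost.

Theorem~\ref{thm.main} classifies graphs, and a particular $G$-theory may be complete under weaker assumptions. It would be useful to have syntactic conditions on a closed rewrite system that guarantee completeness in ZFC alone. We also leave open the exact degree of standard consequence when it is not recursively enumerable.

\end{document}
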